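# The radius of convergence of the Lagrange–Newton method for control systems with arbitrary time scales

Claude

*Autonomous unpublished manuscript*

We study the Lagrange–Newton method for control problems with $n$ states, integral cost, fixed initial state and free final state. Let $\kappa\ge2$ bound the constants in the $L^2$-surjectivity and $L^2$-coercivity conditions, as well as the derivatives of the cost and of the nonlinear terms. We prove quadratic convergence in an $L^\infty$-ball of radius $\kappa^{-Cn}/c_L$, where $c_L$ is a Lipschitz constant of the second derivatives on this ball and $C$ is an absolute constant. The constant matrices of the state equation, the horizon and the step size of a uniform discretization enter only through $\kappa$. For constant linear dynamics, uniformly convex cost and unconstrained controls, $\kappa$ depends on the cost alone. For $n\ge2$ and large $\kappa$, the exponent is optimal up to the value of $C$.

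**Keywords:** Lagrange–Newton method, two-norm discrepancy, radius of convergence, mesh independence, singular perturbations.

## 1. Introduction

In optimal control the second-order sufficient condition is an inequality in $L^2$, whereas the data are differentiable in $L^\infty$ (see Maurer 1981). A convergence proof for the Lagrange–Newton method must therefore turn $L^2$-stability of the quadratic subproblems into $L^\infty$-stability. For convex control constraints this was achieved in Hager 1990, in Alt, Malanowski 1993 and in Dontchev, Hager, Poore, Yang 1995. Recent convergence results can be found in Casas, Mateos 2025 and Feng, Zhang 2026.

Using the implicit-function theorem of Robinson 1980, Alt 1994 obtained an explicit radius of convergence for problems with linear state equation. Its purpose was to keep the radius under control when the problem is discretized or perturbed. Uniform convergence on all sufficiently fine meshes was proved in Dontchev, Hager, Veliov 2000 and Alt 2001. Stability estimates which are uniform in the horizon are given in Grüne, Schaller, Schiela 2021 and, for discrete problems with uniformly bounded data, in Na, Anitescu 2020 and Shin, Anitescu, Zavala 2022.

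The constants in these results depend on the size of the system. For instance, the radius of Alt 1994 contains the norm of the input matrix and the norm of the solution operator of the state equation. For

$$\operatorname{diag}(\tau_1,\dots,\tau_n)\,\dot x=Ax+Bu$$

it tends to zero with the time constants $\tau_j$, even if the problem remains well conditioned in $L^2$. This leaves open whether fast dynamics can destroy the domain of convergence, and what happens on meshes that do not resolve the dynamics.

We show that the passage from $L^2$ to $L^\infty$ can be paid for with the number of states alone. Let $\kappa\ge2$ bound the $L^2$-surjectivity and $L^2$-coercivity constants and the derivatives of the pointwise data, as specified in (A3) below. Then the subproblems are Lipschitz stable in $L^\infty$ with constant $\kappa^{Cn}$ (Theorem 3.3). If the second derivatives have Lipschitz constant $c_L$ within distance $r_1$ of the solution, the method converges quadratically in the ball of radius

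$$\rho=\min\{r_1,\ \kappa^{-Cn}/c_L\}$$

(Theorem 3.4). No bound is imposed on the linear time-invariant part of the dynamics.

Section 4 applies this to nonlinear state equations, convex control constraints and Runge–Kutta discretizations. For constant linear dynamics, uniformly convex cost and unconstrained controls, one radius serves for all systems with $n$ states, all horizons and all step sizes of a given scheme with positive weights. In Section 5 we construct problems of this last type, with $c_L=1$, for which the method runs into a cycle from a starting point within distance $\kappa^{-n/10}$ of the solution. Here $n\ge2$, and $\kappa$ exceeds an absolute constant. In this range the worst-case radius is therefore $\kappa^{-\Theta(n)}$. Terminal conditions, terminal costs, pure state constraints and nonuniform meshes are not treated.

The proofs rest on the estimate of Section 2. Its closest ancestor is the inequality of Boyd, Doyle 1987, by which the peak gain of a stable scalar time-invariant system of order $n$ is at most $2n+1$ times its $L^2$-gain. That inequality does not apply to our subproblems, which have time-dependent coefficients, inequality constraints and a finite horizon. We do take from it the use of the trace norm of a Hankel matrix. We also use the wandering subspaces of Halmos 1961, dyadic decompositions of Hankel matrices (compare Peller 2003), and the commutator technique from proofs of Wiener's lemma for matrices (Sjöstrand 1995, Sun 2011, Shin, Sun 2019). A result of the same kind in approximation theory is the theorem of Shadrin 2001, which bounds the $L^\infty$-norm of the $L^2$-projector onto splines in terms of their order alone.

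**Notation:** Euclidean and Hilbert space norms, and the induced operator norms, are written $|\cdot|$. The time set $\mathbb T$ is either $[0,T]$ with Lebesgue measure or $\{0,\dots,N-1\}$ with counting measure. In both cases $\|\cdot\|_2$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\mathbb T)$, and $\|z\|_\infty=\operatorname{ess\,sup}|z(t)|$. The indicator function of a set $I$ is $\chi_I$, and $N_K$ is the normal cone of a convex set $K$. The letter $C$ stands for absolute constants, whose value may change from line to line. Always $n\ge1$ and $\kappa\ge2$, so that factors such as $C^n$ can be absorbed in $\kappa^{Cn}$.

## 2. From $L^2$-estimates to $L^\infty$-estimates

As in Willems 1991, we call the space of trajectories of a linear system its behavior. A *continuous behavior of order $n$* is a space

$$\mathcal B=\Big\{z\in L^2(0,T;\mathbb R^q)\ \Big|\ Ez(t)=\int_0^tFz(s)\,ds\ \text{ a.e.}\Big\},\tag{2.1}$$

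where $E,F\in\mathbb R^{n\times q}$ are arbitrary. Given a real Hilbert space $H$ and a closed subspace $R\subset\mathbb R^n\times H\times\mathbb R^n$, a *discrete behavior of order $n$* is defined by

$$\mathcal B=\{z\in H^N\mid (\xi_k,z_k,\xi_{k+1})\in R,\ 0\le k<N,\ \text{for some states }\xi_0=0,\xi_1,\dots,\xi_N\}.\tag{2.2}$$

Both spaces are closed. In the case of (2.2), this holds because $\mathcal B$ is the image of a closed subspace under a projection with finite-dimensional kernel.

Let $P$ be the orthogonal projector onto $\mathcal B$, and let $\mathcal M=\mathcal B\times\mathcal B^\perp$. For $v=(z,\zeta)$ we have

$$\operatorname{dist}_2(v,\mathcal M)^2=\|z-Pz\|_2^2+\|P\zeta\|_2^2 .$$

In the next three lemmas $\mathcal B$ is discrete. We first express this distance through a convolution, in spite of the finite horizon.

LEMMA 2.1 *There are a Hilbert space $H'$ and operators $\Theta_k:H'\to H$, $0\le k\le N$, with the following properties.*

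*(i) If $I,I'$ are intervals of integers with $I+I'\subset[1,N-1]$, then the Hankel matrix $(\Theta_{i+i'})_{i\in I,i'\in I'}$ has norm at most $1$ and rank at most $2n$.*

*(ii) There is an operator $D=(D_{lk}):(H\times H)^N\to(H'\times H')^N$ such that*

$$\|Dv\|_2=\operatorname{dist}_2(v,\mathcal M),\qquad |D_{ll}|\le1,\qquad |D_{lk}|=|\Theta_{(k-l)\bmod N}|\quad(k\ne l).$$

PROOF. Let $S$ be the right shift on $\ell^2(\mathbb Z;H)$, and put

$$V=\{z\in\ell^2(\mathbb Z;H)\mid z_k=0\text{ for }k<0,\ (z_0,\dots,z_{N-1})\in\mathcal B\}.$$

Since $(0,0,0)\in R$ and the final state is free, $SV\subset V$. Moreover,

$$\ell^2([N+k,\infty);H)\subset S^kV\subset\ell^2([k,\infty);H).$$

For $H'=V\ominus SV$ it follows that

$$V=\bigoplus_{k\ge0}S^kH',\qquad \ell^2(\mathbb Z;H)=\bigoplus_{k\in\mathbb Z}S^kH',$$

and that the elements of $H'$ vanish outside $[0,N]$. Define $\Theta_ke=e_k$ for $e\in H'$ and $k\in\mathbb Z$. The convolution $(\Theta c)_k=\sum_l\Theta_{k-l}c_l$ is then a unitary map of $\ell^2(\mathbb Z;H')$ onto $\ell^2(\mathbb Z;H)$. It maps the sequences supported in $[0,\infty)$ onto $V$.

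Up to the order of its columns, the matrix in (i) is a submatrix of $\Theta$. Hence its norm is at most $1$. Let $\mathcal F\subset H^I$ consist of the sequences which satisfy the relation $R$ with some states. Let $\mathcal F_0\subset\mathcal F$ consist of those for which the first and the last state can be chosen to be zero. Then $\dim(\mathcal F/\mathcal F_0)\le2n$, so that $\dim(\mathcal F\cap\mathcal F_0^\perp)\le2n$.

Let $e\in H'$ and $i'\in I'$. The segment $(e_{i+i'})_{i\in I}$ lies in $\mathcal F$ because $e\in V$. It is orthogonal to $\mathcal F_0$, because an element of $\mathcal F_0$, placed on $I+i'$ and extended by zero, belongs to $SV$. Thus the range of the Hankel matrix is contained in $\mathcal F\cap\mathcal F_0^\perp$, which proves (i).

Extend $z,\zeta\in H^N$ by zero. Their projections onto $V$ are $Pz$ and $P\zeta$, and $\Theta^*z$, $\Theta^*\zeta$ are supported in $[-N,N-1]$. Therefore

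$$(Dv)_l=\big((\Theta^*z)_{l-N},\ (\Theta^*\zeta)_l\big),\qquad 0\le l<N,$$

satisfies $\|Dv\|_2^2=\|z-Pz\|_2^2+\|P\zeta\|_2^2$. Its entries are $D_{lk}=\operatorname{diag}(\Theta^*_{k-l+N},\Theta^*_{k-l})$. For $k\ne l$ exactly one of the two indices lies in $[0,N]$, and it equals $(k-l)\bmod N$. ■

From now on we regard $\{0,\dots,N-1\}$ as a circle, with distance $|k-l|_N=\min\{|k-l|,N-|k-l|\}$. The strength of $D$ at scale $j\ge0$ is measured by

$$\varepsilon_j=2^j\max\{|D_{lk}|\mid 2^j\le|k-l|_N<2^{j+1}\},\qquad\max\emptyset=0 .$$

The next lemma shows that this strength is concentrated near $Cn$ scales. We shall need no information on their position.

LEMMA 2.2 *We have $\sum_j\varepsilon_j\le Cn$. For every integer $L\ge2$ there is a set $\Sigma$ of at most $Cn$ integers such that*

$$\sum_{\operatorname{dist}(j,\Sigma)\ge L}\varepsilon_j\le CnL\,2^{-L/2}.\tag{2.3}$$

PROOF. Both sequences $\theta_k=\Theta_k$ and $\theta_k=\Theta_{N-k}$ have property (i) of Lemma 2.1. By (ii), it suffices to prove the assertions for each of them, with

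$$\varepsilon_j=2^j\max\{|\theta_k|\mid2^j\le k<2^{j+1},\ k\le N/2\},$$

and then to take the union of the two sets $\Sigma$.

We have $\varepsilon_0+\varepsilon_1\le3$. Call $j$ *proper* if $j\ge2$ and $\varepsilon_j>0$. For proper $j$, choose an index $k_j$ at which the maximum is attained. Since $\theta_{k_j}$ has finite rank, there are unit vectors $a_j,b_j$ with $\langle a_j,\theta_{k_j}b_j\rangle=2^{-j}\varepsilon_j$. Put $I_j=[2^{j-2},2^{j-1})\cap\mathbb Z$, and define the scalar matrices

$$Y_{jl}=\big(\langle a_j,\theta_{i+k_l-i'}\,b_l\rangle\big)_{i\in I_j,\ i'\in I_l}.$$

Let $J$ be a set of proper scales with mutual distances at least $2$, and let $Y_J=(Y_{jl})_{j,l\in J}$. The sets $I_j$ are disjoint subsets of $[1,N/4)$. The sets $k_l-I_l\subset(2^{l-1},2^{l+1})$, $l\in J$, are disjoint subsets of $[1,N/2)$. Hence $Y_J$ arises from one Hankel matrix of Lemma 2.1 by multiplication with contractions on both sides. It follows that $|Y_J|\le1$ and $\operatorname{rank}Y_J\le2n$. Since $\operatorname{tr}Y_{jj}=\varepsilon_j/4$,

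$$\sum_{j\in J}\varepsilon_j=4\operatorname{tr}Y_J\le8n\,|Y_J|.\tag{2.4}$$

Treating even and odd scales separately, we obtain $\sum_j\varepsilon_j\le16n+3$.

Let $\Sigma_1$ consist of $0$, $1$ and all $j\ge2$ with $\max\{\varepsilon_{j-2},\varepsilon_{j-1},\varepsilon_j\}>1$. This set has at most $Cn$ elements. Let $j,l\notin\Sigma_1$ be proper, with $|j-l|\ge2$, and put $p=\max\{j,l\}$. All indices $i+k_l-i'$ occurring in $Y_{jl}$ lie in $[2^{p-2},k_p]$. The entries of $Y_{jl}$ are therefore bounded by $2^{2-p}$, and

$$|Y_{jl}|\le(2^{j-2}2^{l-2})^{1/2}\,2^{2-p}=2^{-|j-l|/2}.$$

Suppose $J$ avoids $\Sigma_1$ and has mutual distances at least $L$. By the Schur test, the part of $Y_J$ outside the diagonal blocks then has norm at most

$$2\sum_{i\ge1}2^{-iL/2}\le\eta:=4\cdot2^{-L/2}.$$

Among the proper scales $j\notin\Sigma_1$ with $|Y_{jj}|>\eta$, choose a maximal set $\Sigma_2$ with mutual distances at least $L$. Compress $Y_{\Sigma_2}$ to the leading left and right singular vectors of its diagonal blocks. The result is a diagonal matrix with entries larger than $\eta$, plus a matrix of norm at most $\eta$. It is invertible, so $\Sigma_2$ has at most $2n$ elements.

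Put $\Sigma=\Sigma_1\cup\Sigma_2$. By maximality, $|Y_{jj}|\le\eta$ for every proper $j$ with $\operatorname{dist}(j,\Sigma)\ge L$. Split these $j$ into $L$ residue classes $J$ modulo $L$. For each class $|Y_J|\le2\eta$, and (2.4) gives (2.3). ■

We now consider functions $v=(z,\zeta)\in L^2$ which satisfy

$$\|\chi_Iv\|_2\le\kappa\operatorname{dist}_2(\chi_Iv,\mathcal M)\quad\text{for every measurable }I\subset\mathbb T.\tag{2.5}$$

Define $j^*$ by $2^{j^*}\le N<2^{j^*+1}$. For $0\le j\le j^*$ let

$$m_j=\max\{2^{-j/2}\|\chi_Iv\|_2\mid I\text{ is an arc of }2^j\text{ points}\}.$$

Then $m_0=\|v\|_\infty$, and $m_j\le\sqrt2\,m_{j+1}$ for $j<j^*$. Further, put

$$\omega_j=\sum_{i=0}^j2^{(i-j)/2}\varepsilon_i,\qquad \sigma_j=\|Dv\|_\infty+\sum_{i=j}^{j^*}\omega_im_i,\qquad\sigma_{j^*+1}=\|Dv\|_\infty .$$

LEMMA 2.3 *If $v$ satisfies (2.5), then $m_j\le19\kappa\,\sigma_{j+1}$ for $0\le j\le j^*$.*

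PROOF. If $3\cdot2^j\ge N$, then (2.5) with $I=\mathbb T$ gives $m_j\le\sqrt3\,\kappa\|Dv\|_\infty$. This covers $j=j^*$. Because $m_j\le\sqrt2\,m_{j+1}$, it remains to prove

$$m_j\le13\kappa\,\sigma_j\qquad\text{if }3\cdot2^j<N.\tag{2.6}$$

Let $I_0$ be an arc at which $m_j$ is attained. For $0\le s<2^j$, enlarge it by $s$ points on each side to an arc $I_s$, and write $\chi_s=\chi_{I_s}$. Let $D^{(i)}$ be the part of $D$ with $2^i\le|k-l|_N<2^{i+1}$. In each row and column of $D^{(i)}$, the nonzero entries lie in two arcs of $2^i$ points and have norm at most $2^{-i}\varepsilon_i$. The diagonal of $D$ commutes with $\chi_s$, so (2.5) implies

$$2^{j/2}m_j\le\kappa\|D\chi_sv\|_2\le\kappa\Big(\sqrt3\,2^{j/2}\|Dv\|_\infty+\sum_{i=0}^{j^*}\|[D^{(i)},\chi_s]v\|_2\Big).\tag{2.7}$$

First let $i\ge j$. By the Cauchy–Schwarz inequality $\|D^{(i)}v\|_\infty\le2\varepsilon_im_i$, and hence

$$\|\chi_sD^{(i)}v\|_2\le2\sqrt3\,2^{j/2}\varepsilon_im_i .$$

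The arc $I_s$ has fewer than $3\cdot2^j$ points and is covered by three arcs of $2^i$ points. Summation over the columns gives

$$\|D^{(i)}\chi_sv\|_2\le\sqrt2\,2^{-i/2}\varepsilon_i\sum_{k\in I_s}|v_k|\le3\sqrt2\,2^{j/2}\varepsilon_im_i .$$

Thus the $i$-th commutator term in (2.7) is at most $8\cdot2^{j/2}\varepsilon_im_i$.

Now let $i<j$. Let $Z_s$ be the set of points at distance less than $2^{i+1}$ from an end point of $I_s$. The entries $D^{(i)}_{lk}(\chi_s(k)-\chi_s(l))$ of the commutator vanish for $k\notin Z_s$. By the Schur test,

$$\|[D^{(i)},\chi_s]v\|_2\le2\varepsilon_i\|\chi_{Z_s}v\|_2 .$$

A given point belongs to $Z_s$ for at most $2^{i+3}$ values of $s$. The union of the sets $Z_s$ is covered by five arcs of $2^j$ points. Therefore

$$2^{-j}\sum_s\|\chi_{Z_s}v\|_2^2\le40\cdot2^im_j^2 ,$$

and the mean over $s$ of the $i$-th commutator term is at most $13\cdot2^{i/2}\varepsilon_im_j$.

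Taking the mean of (2.7) over $s$, we arrive at

$$m_j\le\kappa\Big(\sqrt3\,\|Dv\|_\infty+13\sum_{i<j}2^{(i-j)/2}\varepsilon_i\,m_j+8\sum_{i=j}^{j^*}\varepsilon_im_i\Big),$$

which implies (2.6). ■

THEOREM 2.4 *Let $\mathcal B$ be a continuous or discrete behavior of order $n$, and let $v\in L^2$ satisfy (2.5). If $d\in L^\infty$ and $v-d\in\mathcal M$, then $v\in L^\infty$ and*

$$\|v\|_\infty\le\kappa^{Cn}\|d\|_\infty .$$

PROOF. We begin with the discrete case. Apply Lemma 2.2 with $L=\lceil2\log_2\kappa\rceil$, and put

$$X=\{0\le j\le j^*\mid\operatorname{dist}(j,\Sigma)<2L\}.$$

We have $\sum_j\omega_j\le4\sum_i\varepsilon_i\le Cn$. If $j\le j^*$, $j\notin X$ and $\operatorname{dist}(i,\Sigma)<L$, then $|i-j|>L$. Consequently

$$\sum_{j\notin X}\omega_j\le4\sum_{\operatorname{dist}(i,\Sigma)\ge L}\varepsilon_i+4\cdot2^{-L/2}\sum_i\varepsilon_i\le\frac{CnL}{\kappa}.$$

We descend from $\sigma_{j^*+1}$ to $\sigma_0$. For $j\notin X$ we use Lemma 2.3 in the form $\sigma_j\le(1+19\kappa\omega_j)\sigma_{j+1}$. The product of these factors is at most $e^{CnL}\le\kappa^{Cn}$.

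The set $X$ is a disjoint union of at most $Cn$ intervals $[a,b]$ of total length at most $CnL$. On such an interval,

$$m_j\le2^{(b-a)/2}m_b\le19\kappa\,2^{(b-a)/2}\sigma_{b+1}.$$

Hence

$$\sigma_a\le\Big(1+19\kappa\,2^{(b-a)/2}\sum_{j=a}^b\omega_j\Big)\sigma_{b+1}\le19\kappa\,2^{(b-a)/2}\exp\Big(\sum_{j=a}^b\omega_j\Big)\sigma_{b+1}.$$

The product of these factors is at most $(19\kappa)^{Cn}2^{CnL}e^{Cn}\le\kappa^{Cn}$. Altogether,

$$\|v\|_\infty=m_0\le19\kappa\,\sigma_0\le\kappa^{Cn}\|Dv\|_\infty .$$

Finally $Dv=Dd$, and $\|Dd\|_\infty\le(1+2\sum_i\varepsilon_i)\|d\|_\infty\le Cn\|d\|_\infty$.

Now let $\mathcal B$ be given by (2.1). For $h=T/N$, identify $L^2(0,T;\mathbb R^q)$ with $H^N$, where $H=L^2(0,h;\mathbb R^q)$. Then $\mathcal B$ is exactly the discrete behavior with

$$R=\Big\{(\xi,z,\xi')\ \Big|\ Ez(t)=\xi+\int_0^tFz\,ds\ \text{ a.e.},\quad \xi'=\xi+\int_0^hFz\,ds\Big\}.$$

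The constant in the discrete estimate does not depend on $H$ or $N$, so

$$\Big(\frac1h\int_{kh}^{(k+1)h}|v|^2dt\Big)^{1/2}\le\kappa^{Cn}\|d\|_\infty,\qquad0\le k<N .$$

Lebesgue's differentiation theorem gives the assertion as $N\to\infty$. ■

## 3. The Lagrange–Newton method

Let $\mathcal B\subset L^2(\mathbb T;\mathbb R^q)$ be a continuous or discrete behavior of order $n$, and let $\mathcal A$ be a translate of $\mathcal B$. Let $K\subset\mathbb R^l$ be nonempty, closed and convex, and put $K_0=\operatorname{span}(K-K)$. We study the problem

$$\text{(P)}\qquad\text{Minimize }\int_{\mathbb T}f(t,z(t))\,dt\quad\text{subject to }z\in\mathcal A\cap L^\infty,\quad g(t,z(t))\in K\ \text{ a.e.}$$

The case $l=0$, in which $g$ is absent, is allowed. We usually omit the argument $t$. For $w=(z,\lambda)$ define

$$\mathcal L(w)=f(z)+\langle\lambda,g(z)\rangle,\qquad\Phi(w)=(\mathcal L_z(w),g(z)).$$

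Given $w_k=(z_k,\lambda_k)$, put $Q_k=\mathcal L_{zz}(w_k)$ and $G_k=g_z(z_k)$. The next iterate $w_{k+1}$ consists of the solution of

$$\begin{aligned}\text{(QP)}_k\qquad&\text{Minimize }\ (f_z(z_k),z-z_k)+\tfrac12(z-z_k,Q_k(z-z_k))\\&\text{subject to }\ z\in\mathcal A,\quad g(z_k)+G_k(z-z_k)\in K\ \text{ a.e.}\end{aligned}$$

and the multiplier of its pointwise constraint.

A pair $(Q,G)$ of measurable matrix functions, with $Q$ symmetric, is called *$\kappa$-regular* if it has the following three properties.

(R1) $\|Q\|_\infty\le\kappa$ and $\|G\|_\infty\le\kappa$.

(R2) For every $b\in L^2$ there is $y\in\mathcal B$ with $Gy=b$ and $\|y\|_2\le\kappa\|b\|_2$.

(R3) $(y,Qy)\ge\kappa^{-1}\|y\|_2^2$ for all $y\in\mathcal B$ with $Gy\in K_0$ a.e.

We write $G^+b$ for the solution of least norm in (R2). Thus $G^+:L^2\to\mathcal B$ is linear and has norm at most $\kappa$. Our assumptions are as follows.

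(A1) $\tilde w=(\tilde z,\tilde\lambda)\in L^\infty$ is a Kuhn–Tucker point: $\tilde z\in\mathcal A$, $\mathcal L_z(\tilde w)\in\mathcal B^\perp$, and $\tilde\lambda\in N_K(g(\tilde z))$ a.e.

(A2) $f$ and $g$ are measurable in $t$ and of class $C^2$ in $z$. The functions $f(\tilde z)$ and $\Phi(\tilde w)$ are bounded. For almost all $t$, the derivative $\Phi_w(t,\cdot)$ has Lipschitz constant $c_L>0$ on the closed ball of radius $r_1\in(0,\infty]$ around $\tilde w(t)$.

(A3) The pair $(\mathcal L_{zz}(\tilde w),g_z(\tilde z))$ is $\kappa$-regular.

The first two lemmas use only Hilbert space arguments.

LEMMA 3.1 *Let $(Q,G)$ be $\kappa$-regular. If $Q'$ is symmetric and $\|Q'-Q\|_\infty,\|G'-G\|_\infty\le\kappa^{-6}$, then $(Q',G')$ is $2\kappa$-regular.*

PROOF. Property (R1) is clear. The operator $G'G^+=I+(G'-G)G^+$ has an inverse of norm at most $2$, which gives (R2).

Let $y'\in\mathcal B$ satisfy $\|y'\|_2=1$ and $G'y'\in K_0$ a.e. For $y=y'+G^+(G'-G)y'$ we have $Gy=G'y'$ and $\|y-y'\|_2\le\kappa^{-5}$. Therefore

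$$(y',Q'y')\ge(y,Qy)-3\kappa^{-4}-\kappa^{-6}\ge\kappa^{-1}-4\kappa^{-4}\ge(2\kappa)^{-1}.\qquad■$$

LEMMA 3.2 *Let $(Q,G)$ be $\kappa$-regular, and let $z,\lambda\in L^2$ satisfy*

$$Gz\in K_0,\qquad\langle\lambda,Gz\rangle\ge0\qquad\text{a.e.}\tag{3.1}$$

*Then $v=(z,Qz+G^T\lambda)$ satisfies (2.5) with $\kappa^{12}$ in place of $\kappa$.*

PROOF. Condition (3.1) is preserved when $z$ and $\lambda$ are multiplied by $\chi_I$. We may therefore take $I=\mathbb T$. Put $\zeta=Qz+G^T\lambda$ and $\delta=\operatorname{dist}_2(v,\mathcal M)$, so that $\|z-Pz\|_2\le\delta$ and $\|P\zeta\|_2\le\delta$.

The function $y=Pz+G^+G(z-Pz)\in\mathcal B$ satisfies $Gy=Gz$ and $\|y-z\|_2\le\kappa^3\delta$. By (R3) and (3.1),

$$\kappa^{-1}\|y\|_2^2\le(y,Qy)=(y,\zeta)-(Gz,\lambda)+(y,Q(y-z))\le(1+\kappa^4)\,\delta\,\|y\|_2 .$$

Hence $\|y\|_2\le\kappa^6\delta$ and $\|z\|_2\le\kappa^7\delta$. Moreover,

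$$\|\lambda\|_2^2=(G^+\lambda,\zeta-Qz)\le\kappa\|\lambda\|_2\,(1+\kappa^8)\,\delta ,$$

so that $\|\lambda\|_2\le\kappa^{10}\delta$. It follows that $\|v\|_2\le(\kappa^7+\kappa^8+\kappa^{11})\delta\le\kappa^{12}\delta$. ■

For a parameter $p=(a,b)\in L^2$ we consider the problem

$$\text{(QS)}_p\qquad\text{Minimize }\ \tfrac12(y,Qy)+(a,y)\quad\text{subject to }y\in\mathcal B,\quad Gy+b\in K\ \text{ a.e.}$$

THEOREM 3.3 *Let $(Q,G)$ be $\kappa$-regular. For every $p\in L^2$ there is exactly one pair $(y_p,\lambda_p)\in\mathcal B\times L^2$ with*

$$Qy_p+G^T\lambda_p+a\in\mathcal B^\perp,\qquad\lambda_p\in N_K(Gy_p+b)\ \text{ a.e.},\tag{3.2}$$

*and $y_p$ is the unique solution of* (QS)$_p$. *If $p-p'\in L^\infty$, then*

$$\|(y_p,\lambda_p)-(y_{p'},\lambda_{p'})\|_\infty\le\kappa^{Cn}\|p-p'\|_\infty .\tag{3.3}$$

PROOF. The feasible set is closed and convex, and it is nonempty by (R2). The cost is strongly convex on this set by (R3). Hence there is a unique solution $y_p$, and it is characterized by $(Qy_p+a,y-y_p)\ge0$ for all feasible $y$.

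In particular, $Qy_p+a$ is orthogonal to the kernel of the surjective map $G:\mathcal B\to L^2$. This yields a unique $\lambda_p$ satisfying the first relation in (3.2). By surjectivity, the variational inequality becomes $(\lambda_p,c-Gy_p-b)\le0$ for all $c\in L^2$ with values in $K$. This is equivalent to the second relation. Conversely, (3.2) implies the variational inequality.

Now write $(y,\lambda)=(y_p,\lambda_p)-(y_{p'},\lambda_{p'})$ and $(a,b)=p-p'$. Since $N_K$ is monotone,

$$Qy+G^T\lambda+a\in\mathcal B^\perp,\qquad Gy+b\in K_0,\qquad\langle\lambda,Gy+b\rangle\ge0\ \text{ a.e.}$$

For every $\mu\in L^2$ we have $\|\mu\|_2^2=(G^+\mu,G^T\mu)\le\kappa\|\mu\|_2\|G^T\mu\|_2$. Consequently, for almost all $t$,

$$|\mu|\le\kappa\,|G(t)^T\mu|\quad\text{for all }\mu\in\mathbb R^l.\tag{3.4}$$

Thus $e=G^T(GG^T)^{-1}b$ satisfies $Ge=b$ and $|e|\le\kappa|b|$ a.e. Put

$$z=y+e,\qquad v=(z,Qz+G^T\lambda),\qquad d=(e,Qe-a).$$

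Then (3.1) holds, and $v-d=(y,Qy+G^T\lambda+a)\in\mathcal M$. Lemma 3.2 and Theorem 2.4 give $\|v\|_\infty\le\kappa^{Cn}\|p-p'\|_\infty$. This bounds $y=z-e$ and $G^T\lambda$, and (3.4) then bounds $\lambda$. ■

THEOREM 3.4 *Let (A1)–(A3) hold. With a suitable absolute constant $C$, put*

$$\Lambda=\kappa^{Cn},\qquad\rho=\min\Big\{r_1,\frac1{c_L\Lambda}\Big\}.\tag{3.5}$$

*If $\|w_0-\tilde w\|_\infty\le\rho$, then each subproblem* (QP)$_k$ *has a unique global solution and a unique multiplier. Both are bounded, and*

$$\|w_{k+1}-\tilde w\|_\infty\le\frac{c_L\Lambda}2\,\|w_k-\tilde w\|_\infty^2,\qquad\|w_k-\tilde w\|_\infty\le2^{1-2^k}\rho .\tag{3.6}$$

PROOF. Choose $C$ so large that $\Lambda$ exceeds both $\kappa^6$ and the constant in (3.3) for $2\kappa$-regular pairs. Suppose $\|w_k-\tilde w\|_\infty\le\rho$. The matrices $Q_k$ and $G_k$ are blocks of $\Phi_w(w_k)$, so $(Q_k,G_k)$ is $2\kappa$-regular by Lemma 3.1.

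In the variable $y=z-\tilde z$, Problem (QP)$_k$ is the problem (QS)$_p$ for this pair, with

$$p=\big(f_z(z_k)+Q_k(\tilde z-z_k),\ g(z_k)+G_k(\tilde z-z_k)\big).$$

By (A1), $(0,\tilde\lambda)$ solves (3.2) for the same pair and the parameter $p'=(\mathcal L_z(\tilde w)-G_k^T\tilde\lambda,\ g(\tilde z))$. The difference of the two parameters is

$$p-p'=\Phi(w_k)+\Phi_w(w_k)(\tilde w-w_k)-\Phi(\tilde w).$$

By (A2), $\|p-p'\|_\infty\le\frac12c_L\|w_k-\tilde w\|_\infty^2$. Theorem 3.3 now gives existence, uniqueness and the first inequality in (3.6). In particular,

$$\|w_{k+1}-\tilde w\|_\infty\le\|w_k-\tilde w\|_\infty^2/(2\rho),$$

and the assertion follows by induction. ■

## 4. Optimal control problems and their discretizations

We apply Theorem 3.4 to the problem

$$\begin{aligned}\text{(O)}\qquad&\text{Minimize }\int_0^Tf^0(t,x(t),u(t))\,dt\\&\text{subject to }\ M\dot x=Ax+Bu+\varphi(t,x,u),\quad x(0)=x^0,\quad u(t)\in U\ \text{ a.e.}\end{aligned}$$

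Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is nonempty, closed and convex, and $M,A,B$ are constant matrices with $M$ invertible. Time-dependent linear terms are included in $\varphi$. For $\omega=(x,u,\psi)$ let

$$\mathcal H(t,\omega)=f^0(t,x,u)+\langle\psi,\varphi(t,x,u)\rangle .$$

Note that $\mathcal H$ does not contain $M$, $A$ or $B$. Primes denote derivatives with respect to $\omega$.

(B1) The triple $\tilde\omega=(\tilde x,\tilde u,\tilde\psi)$ is bounded, $(\tilde x,\tilde u)$ is feasible, and

$$-M^T\dot{\tilde\psi}=A^T\tilde\psi+\mathcal H_x(\tilde\omega),\qquad\tilde\psi(T)=0,\qquad\tilde\mu:=-B^T\tilde\psi-\mathcal H_u(\tilde\omega)\in N_U(\tilde u).$$

(B2) $\mathcal H$ is measurable in $t$ and of class $C^2$ in $\omega$. The functions $\mathcal H(\tilde\omega)$ and $\mathcal H'(\tilde\omega)$ are bounded, and $\|\mathcal H''(\tilde\omega)\|_\infty\le\kappa$. Moreover, $\mathcal H''(t,\cdot)$ has Lipschitz constant $c_L$ within distance $r_1$ of $\tilde\omega(t)$.

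The remaining two assumptions concern the state equation linearized at $(\tilde x,\tilde u)$,

$$M\dot x=(A+\varphi_x)x+(B+\varphi_u)u+b,\qquad x(0)=0.\tag{4.1}$$

(B3) All solutions of (4.1) satisfy $\|x\|_2\le\kappa\|(u,b)\|_2$. If $U=\mathbb R^m$, it suffices instead that for every $b\in L^2$ some control $u$ gives $\|(x,u)\|_2\le\kappa\|b\|_2$.

(B4) If $y=(x,u)$ solves (4.1) with $b=0$ and $u\in\operatorname{span}(U-U)$ a.e., then $(y,\mathcal H_{yy}(\tilde\omega)y)\ge\kappa^{-1}\|y\|_2^2$.

THEOREM 4.1 *Let (B1)–(B4) hold. Then there are $\Lambda$ and $\rho$ of the form (3.5) such that, for $\|\omega_0-\tilde\omega\|_\infty\le\rho$, the Lagrange–Newton iterates $\omega_k=(x_k,u_k,\psi_k)$ for* (O) *are uniquely defined and satisfy (3.6), with $\omega$ in place of $w$.*

PROOF. Introduce a slack variable $s$, and put

$$z=(x,u,s),\quad E=(M,0,0),\quad F=(A,B,I),\quad g(z)=(\varphi(x,u)-s,\ u),\quad K=\{0\}\times U .$$

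If $U=\mathbb R^m$ and the second form of (B3) is assumed, omit the last component of $g$. Problem (O) takes the form (P), with $\tilde\lambda=(\tilde\psi,\tilde\mu)$ and

$$\mathcal L_z(\tilde w)=-\big(M^T\dot{\tilde\psi}+A^T\tilde\psi,\ B^T\tilde\psi,\ \tilde\psi\big).$$

Integration by parts shows that this function belongs to $\mathcal B^\perp$, so (A1) holds. The nonconstant part of $\Phi_w$ is $\mathcal H''$, so (B2) gives (A2) and (R1).

For $z\in\mathcal B$, the first component of $Gz$ equals $-b$ exactly when $s=\varphi_xx+\varphi_uu+b$. In that case (4.1) holds and $|s|\le\kappa|(x,u)|+|b|$. Thus (B3) gives (R2), and (B4) gives (R3). In all three conditions $\kappa$ is replaced by a fixed power of $\kappa$. Hence Theorem 3.4 applies.

After elimination of $s$, Problem (QP)$_k$ is the usual linear-quadratic control subproblem. Testing its optimality condition with $(x,0,M\dot x-Ax)$, where $x(0)=0$, shows that $\psi_{k+1}$ is its adjoint state. The subproblem does not depend on $s_k$ or $\mu_k$. We may therefore replace these components by $\tilde s$ and $\tilde\mu$ before each step, which gives (3.6) for $\omega_k$. ■

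REMARK. Let $M$ be symmetric and positive definite, $A+A^T\le0$, and $\varphi_x+\varphi_x^T\le-2\gamma I$ with $\gamma>0$. Multiplication of (4.1) by $x$ gives

$$\gamma\|x\|_2\le\|(B+\varphi_u)u+b\|_2 .$$

The constant in (B3) is then independent of $M$, $A$ and $T$. For a family of such problems satisfying (B1), (B2) and (B4) with common constants and with bounded $B$, the radius is bounded away from zero. The family may contain $n$ independent singular perturbation parameters and arbitrarily fast oscillations.

Next we discretize (O) with step size $h=T/N$. We use a Runge–Kutta scheme with coefficients $\alpha_{ij}$ and weights $\beta_i>0$, and we allow an independent control at each stage. The stage values $z_{ki}$ satisfy

$$Ez_{ki}=\xi_k+h\sum_j\alpha_{ij}Fz_{kj},\qquad\xi_{k+1}=\xi_k+h\sum_i\beta_iFz_{ki},\qquad\xi_0=Mx^0 .$$

The constraint $g\in K$ is imposed at the stages, and the cost is $h\sum_{k,i}\beta_if^0(t_{ki},z_{ki})$. We call this problem (O)$_h$.

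Pass to the variables $(\sqrt{\beta_i}\,z_{ki})_i$, scale $g$ and $K$ in the same way, and divide the cost by $h$. Then (O)$_h$ is a problem (P) with a discrete behavior of order $n$, and its maximum norm is

$$\max_k\Big(\sum_i\beta_i|z_{ki}|^2\Big)^{1/2}.$$

The scaling preserves pointwise bounds on $Q$ and $G$. It multiplies $r_1$ and $1/c_L$ by $\min_i\sqrt{\beta_i}$. Hence Theorem 3.4 applies for every $h$ for which (O)$_h$ satisfies (A1)–(A3).

For convex problems these assumptions can be verified directly, and the method can be made global. Let $\varphi=0$. We drop the slack variable, so that $z=(x,u)$, $E=(M,0)$ and $F=(A,B)$.

(C1) $f^0$ is measurable in $t$ and of class $C^2$ in $z$, the functions $f^0(\cdot,0)$ and $f^0_z(\cdot,0)$ are bounded, and for all $t,z,z'$

$$\kappa^{-1}I\le f^0_{zz}(t,z)\le\kappa I,\qquad|f^0_{zz}(t,z)-f^0_{zz}(t,z')|\le c_L|z-z'| .$$

(C2) Either $U=\mathbb R^m$, or every $u\in L^2$ is the control component of some $z\in\mathcal B$ with $\|z\|_2\le\kappa\|u\|_2$.

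For (O)$_h$, Assumption (C2) refers to the discrete behavior, and in the next theorem $c_L$ is to be divided by $\min_i\sqrt{\beta_i}$.

THEOREM 4.2 *Let $\varphi=0$, let* (O) *or* (O)$_h$ *satisfy (C1) and (C2), and let $z^\circ$ be a bounded feasible point. Put $\Lambda=\kappa^{Cn}$, $\rho=1/(c_L\Lambda)$ and $a^\circ=f^0_z(z^\circ)$.*

*(i) There is a unique solution $\tilde z$, and $\|\tilde z-z^\circ\|_\infty\le\Lambda\|a^\circ\|_\infty$.*

*(ii) If $\|z_0-\tilde z\|_\infty\le\rho$, the iterates satisfy (3.6), with $z$ in place of $w$.*

*(iii) Starting from $z^\circ$, continuation with Lagrange–Newton steps reaches the $L^\infty$-accuracy $\epsilon\in(0,\rho]$ after at most*

$$2+2c_L\Lambda^2\|a^\circ\|_\infty+\log_2\log_2(2\rho/\epsilon)$$

*quadratic subproblems.*

PROOF. Take $g(z)=Gz=u$ and $K=U$, or omit $g$ if $U=\mathbb R^m$. By (C2), the pair $(Q,G)$ is $\kappa$-regular for every measurable $Q$ with $\kappa^{-1}I\le Q\le\kappa I$.

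For $0\le\vartheta\le1$, replace the integrand by $f^0-(1-\vartheta)\langle a^\circ,z\rangle$. By strong convexity the resulting problem has a unique solution $z^\vartheta$ in $L^2$, which is characterized by its variational inequality. For $\vartheta=0$ the solution is $z^\circ$.

Let $Q$ be the mean of $f^0_{zz}$ on the segment between $z^\vartheta$ and $z^{\vartheta'}$. The two variational inequalities say that $z^\vartheta-z^{\vartheta'}$ and $0$ solve (QS)$_p$ and (QS)$_{p'}$, respectively, where

$$p'=\big(f^0_z(z^{\vartheta'})-(1-\vartheta')a^\circ,\ Gz^{\vartheta'}\big),\qquad p=p'+\big((\vartheta-\vartheta')a^\circ,0\big).$$

Theorem 3.3 gives

$$\|z^\vartheta-z^{\vartheta'}\|_\infty\le\Lambda\,|\vartheta-\vartheta'|\,\|a^\circ\|_\infty .\tag{4.2}$$

This proves (i). For $\vartheta'=0$ we have $\lambda_{p'}=0$, so Theorem 3.3 also shows that $z^\vartheta$ has a bounded multiplier. Hence (A1)–(A3) hold for every $\vartheta$, with $r_1=\infty$. The multiplier does not enter the subproblems, and (ii) follows from Theorem 3.4.

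For (iii), we may assume $a^\circ\ne0$. Increase $\vartheta$ from $0$ to $1$ in $\lceil2\Lambda\|a^\circ\|_\infty/\rho\rceil$ equal increments, and take one Lagrange–Newton step after each increment. By (4.2), each increment moves the solution by at most $\rho/2$. By induction, the error is at most $\rho$ before each step and at most $\rho/2$ after it. At $\vartheta=1$, a further $\lceil\log_2\log_2(2\rho/\epsilon)\rceil$ steps suffice by (3.6). ■

REMARK. For $U=\mathbb R^m$, the radius in Theorem 4.2 is independent of $M$, $A$, $B$, $T$, $h$ and the number of controls. The system need not be stable or stabilizable, and the scheme need not be stable for the chosen step size.

## 5. Sharpness of the radius of convergence

The exponential dependence on $n$ already occurs for $n$ integrators with different time constants. In the following construction each time scale amplifies a Newton residual by a factor of order $\sqrt\kappa$. The amplified residual then starts a cycle.

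THEOREM 5.1 *There is an absolute constant $\kappa_0$ with the following property. For all $n\ge2$ and $\kappa\ge\kappa_0$ there is a problem* (O) *with $n$ states, $\varphi=0$ and $U=\mathbb R^{n+1}$ which satisfies (C1) with $c_L=1$ and has the solution $\tilde z=0$. For some feasible starting point with*

$$\|z_0\|_\infty\le\kappa^{-n/10},$$

*the Lagrange–Newton iterates satisfy $z_{k+1}=-z_k\ne0$ for all $k\ge2$.*

PROOF. Put $\theta=\sqrt{\kappa/10}$, where we may assume $\theta\ge2$, and let $\tau_j=\theta^{-2(j-1)}$. Divide $[0,T]$, $T=\sum_{j=1}^n\tau_j$, into consecutive intervals $I_1,\dots,I_n$ of lengths $\tau_1,\dots,\tau_n$. The state equation is

$$\tau_j\dot x_j=u_j,\qquad x_j(0)=0,\qquad j=1,\dots,n .$$

Let $e_j$ denote the unit vectors, and use the conventions $x_0=0$ and $I_{n+1}=\emptyset$. Define

$$f^1(t,x,u)=\tfrac12|u|^2+\tfrac12|x-\theta x_{j-1}e_j|^2\qquad\text{for }t\in I_j .$$

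*Step 1: amplification.* For $a\in L^2$, let $X(a)$ be the state minimizing $\int_0^T(f^1-\langle a,x\rangle)\,dt$. The map $X$ is linear and continuous from $L^2$ to $W^{1,2}$. The function $x=X(a)$ solves

$$-\tau_j^2\ddot x_j+(1+\theta^2\chi_{I_{j+1}})x_j=a_j+\theta\chi_{I_j}x_{j-1}+\theta\chi_{I_{j+1}}x_{j+1},\qquad x_j(0)=\dot x_j(T)=0.\tag{5.1}$$

If $a\ge0$ componentwise, then $X(a)\ge0$, because replacing each $x_j$ by $|x_j|$ does not increase the cost.

Let $\xi=X(\chi_{I_1}e_1)$. Testing the optimality condition with $\xi$ gives

$$\|\dot\xi_1\|_2^2\le\int_{I_1}\xi_1\,dt\le\max_{I_1}\xi_1\le\|\dot\xi_1\|_2 .$$

Hence $0\le\xi_1\le1$ on $I_1$.

Let $\gamma_j$ be the essential infimum over $I_j$ of the right-hand side of (5.1) for $x=\xi$. Then $\gamma_1\ge1$. Introduce the variable $s=(t-\min I_j)/\tau_j\in[0,\ell]$, where $s=\ell$ corresponds to $t=T$ and $1\le\ell\le4/3$. The operator in (5.1) becomes $-d^2/ds^2+V$, with $V\ge0$ and $\int_0^\ell sV\,ds\le\frac43\cdot\frac73<4$.

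Let $\phi_0$ and $\phi_1$ solve $\phi''=V\phi$ with

$$\phi_0(0)=0,\quad\phi_0'(0)=1,\qquad\phi_1(\ell)=1,\quad\phi_1'(\ell)=0 .$$

Then $\phi_0(s)\ge s$. From $\phi_1(s)=1+\int_s^\ell(s'-s)V\phi_1\,ds'$ and Gronwall's inequality we get $1\le\phi_1\le e^4$. The Green function for a Dirichlet condition at $0$ and a Neumann condition at $\ell$ is nonnegative, and for $s'\le s$ it equals $\phi_0(s')\phi_1(s)/\phi_1(0)$. Since $\xi_j\ge0$ at $s=0$ and the right-hand side of (5.1) is nonnegative,

$$\xi_j\ge\gamma_je^{-4}\int_0^1s'\,ds'\ge\frac{\gamma_j}{110}\qquad\text{for }1\le s\le\ell .$$

Thus $\gamma_{j+1}\ge\theta\gamma_j/110$, and

$$\xi_n(T)\ge\theta^{n-1}\,110^{-n}.\tag{5.2}$$

Put $r=(512/\xi_n(T))^{1/2}$. Since $n\ge2$, (5.2) implies $r^2\le(C\kappa^{-1/4})^n$. For $\kappa\ge\kappa_0$ we therefore have $r\le\kappa^{-n/10}\le1$.

*Step 2: the cost.* Choose an interval $I^*=[T-\tau,T]\subset I_n$ so short that $\xi_n\ge\xi_n(T)/2$ on $I^*$ and that $\eta=X(\chi_{I^*}e_n)\ge0$ satisfies $\|\eta\|_\infty\le r/32$.

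For $R>0$ let $\pi_R$ be the even function with $\pi_R(0)=0$ and

$$\pi_R''(y)=\max\{0,\ R/4-\big||y|-3R/4\big|\}.$$

It is convex, and $\pi_R''$ has Lipschitz constant $1$. For $|y|\le R/2$ we have $\pi_R'=\pi_R''=0$. For $\pm y\ge R$ we have $\pi_R'=\pm R^2/16$ and $\pi_R''=0$.

Add a scalar control $y$ which does not enter the state equation, and put

$$f^0(t,x,u,y)=f^1(t,x,u)+\tfrac12\big(y-\langle c(t),x\rangle\big)^2+\pi(t,y).$$

Here $(c,\pi)=(e_1,\pi_r)$ on $I_1$, $(c,\pi)=(e_n,\pi_{16})$ on $I^*$, and $(c,\pi)=(0,0)$ elsewhere.

The quadratic part of $f^0$ is $\frac12|W(t)z|^2$, where $W(t)$ is a product of two shears and $|W|,|W^{-1}|\le2(1+\theta)\le3\theta$. Moreover, $0\le\pi_{yy}\le4$. Hence (C1) holds with $\kappa=10\theta^2$ and $c_L=1$. The solution is $\tilde z=0$.

*Step 3: the iteration.* Suppose that $\pi_{yy}=0$ along the current iterate, and let $\sigma(t)$ be the value of $\pi_y$ there. In the subproblem, $\pi$ is then replaced by $\sigma y$. Minimizing first with respect to $y$, we find that the next iterate is given by

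$$x=-X(\sigma c),\qquad y=\langle c,x\rangle-\sigma.\tag{5.3}$$

Start from $x=u=0$ and $y=r\chi_{I_1}$. Then $\sigma=\frac{r^2}{16}\chi_{I_1}$, and (5.3) gives $x=-\frac{r^2}{16}\xi$. The new control $y$ satisfies

$$|y|=\frac{r^2}{16}(1+\xi_1)\le\frac r2\ \text{ on }I_1,\qquad y=-\frac{r^2}{16}\xi_n\le-16\ \text{ on }I^* .$$

In the second step we therefore have $\sigma=-16\chi_{I^*}$. This gives $x=16\eta$ and

$$|y|=16\eta_1\le\frac r2\ \text{ on }I_1,\qquad y=16(1+\eta_n)\ge16\ \text{ on }I^* .$$

In the third step $\sigma=16\chi_{I^*}$, so that $z_3=-z_2$. By symmetry the sign changes again at every later step. ■

REMARK. Inequality (5.2) also shows that, for $n\ge2$ and $\kappa\ge\kappa_0$, the exponent in the stability estimate (3.3) is optimal up to the value of $C$. We have not determined the best value of $C$.

REMARK. The part of the dynamics on which no bound is imposed cannot be allowed to depend arbitrarily on time. Let $0<\tau<1$ and $B(t)=\tau^{-1/2}\chi_{[0,\tau]}(t)$, and consider

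$$\text{Minimize }\ \frac12\int_0^2(x^2+u^2)\,dt-\int_1^2x\,dt\quad\text{subject to }\dot x=B(t)u,\quad x(0)=0 .$$

The control $u=B/2$ has cost at most $-1/8$, and every control has cost at least $-x(1)$. Hence the optimal state satisfies $x(1)\ge1/8$, and the optimal control satisfies $\|u\|_\infty\ge\tau^{-1/2}/8$. Here $n=1$, $Q=I$ and $\|a\|_\infty=1$, so (3.3) fails for this family as $\tau\to0$.
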